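\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Jany}{J_{\mathrm{any}}}
\newcommand{\Jpmu}{J_{\mathrm{PMU}}}
\newcommand{\Jlink}{J_{\mathrm{link}}}

\title{\LARGE\bf Limits to the Benefit of Phasor Measurement Units in\\ Distributed Integral Control of Linearized Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy frequency measurements can make the per-node resistive losses of distributed averaging proportional-integral (DAPI) control grow with the network size $n$. Flamme, Tegling and Sandberg asked how far a limited number of well-placed phasor measurement units (PMUs) can counteract this. We answer the question in their linearized model with identical units, keeping the DAPI gains fixed. We prove a spectral lower bound on the losses under any causal, possibly nonlinear, supervisory controller that reads $m$ noise-free scalar channels and actuates every node. The optimal per-node losses grow as $n/m$ on a path and as $\log(n/m)$ on a square grid, where we find the exact leading constant. On planar networks with bounded degrees and comparable susceptances, bounded per-node losses require $m$ proportional to $n$. We also determine what a PMU is worth in communication links. If the susceptances are bounded below, DAPI with $(1+\delta)m\log_3\log(3n/m)+O(m)$ extra links and no PMUs matches any $m$-channel supervisor, up to a factor $O(1/\delta)$ and $O(1/\delta)$ additional losses per node. A family of bounded-degree networks shows that this doubly logarithmic rate is sharp, including the base $3$.
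\end{abstract}

\section{Introduction}
Secondary frequency control can be spread over the generation units of a power network by giving each unit an integrator and averaging the integrators over a communication graph. This is the \emph{distributed averaging proportional-integral (DAPI)} controller~\cite{SimpsonPorco,Andreasson}. It restores the nominal frequency and shares the load. With exact measurements, it also reduces the resistive losses caused by fluctuating power injections~\cite{Tegling2016}.

Flamme, Tegling and Sandberg~\cite{Flamme} showed that measurement noise can reverse this advantage. For fixed gains, the per-node losses grow as $n$ on a path with $n$ nodes and as $\log n$ on a square grid. They found that a sufficiently large averaging gain removes the growth. Tegling and Sandberg~\cite{Tegling2019} later quantified, on toric lattices, how the gains or the communication range can be scaled with $n$ for this purpose. These remedies modify every node.

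The conclusions of~\cite{Flamme} suggest a more selective remedy. A \emph{phasor measurement unit (PMU)} reads the phase itself, so its errors do not accumulate, and the authors ask what a limited number of strategically placed PMUs can achieve. To our knowledge, this question has remained open. PMU placement has been optimized for static state estimation~\cite{Kekatos}, and there are limits for Kalman filtering with few noisy sensors~\cite{Tzoumas}. The closest performance bounds concern first-order consensus with a prescribed kind of upgrade, namely selected leaders~\cite{Lin} or added links~\cite{Siami}. In particular, Siami and Motee~\cite{Siami} show that $m$ links can at best remove the contribution of the $m$ slowest modes. That bound does not carry over to PMUs, because a dynamic controller can extract several modes from one sensor by separating them in frequency.

In this paper, we keep the linearized, uniform model of~\cite{Flamme} and its fixed gains, and add a supervisor that reads $m$ noise-free channels and may actuate all nodes. We bound the losses under every such supervisor from below by a sum of the terms $\lambda_i^{1/2}\lambda_{i+m}^{-3/2}$, where $\lambda_i$ are the Laplacian eigenvalues. Together with a placement rule, this gives the optimal order of the losses on paths and their exact leading term on square grids. For example, halving the losses of a large grid takes $n^{1/2+o(1)}$ PMUs. Bounded per-node losses take a positive fraction of the nodes, and the same is true of all planar networks with bounded degrees and comparable susceptances.

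We then compare PMUs with the other extension proposed in~\cite{Flamme}, a denser communication layer. For susceptances bounded below, and up to constants in the losses, a PMU turns out to be worth at most about $\log_3\log(n/m)$ extra links. We construct networks in which it is worth that many.

The lower bound uses the frequency-by-frequency rank argument behind dynamic principal components~\cite[Ch.~9]{Brillinger}. The placement rule is volume sampling~\cite{Deshpande,Guruswami}, and the planar case rests on an eigenvalue bound of Kelner, Lee, Price and Teng~\cite{Kelner}.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:impact} proves bounds for a given network. Section~\ref{sec:scal} derives the scaling laws and the exchange rate between PMUs and links, and Section~\ref{sec:concl} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{Definitions}
The power network is a connected undirected graph on $\mathcal V=\{1,\dots,n\}$ with line susceptances $b_{ij}>0$. Its weighted Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. For integers $r\ge0$ and $1\le m<n$, let
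\begin{equation}\label{eq:TB}
T_r=\sum_{i=r+2}^{n}\frac1{\lambda_i},\qquad
B_m=\sum_{i=2}^{n-m}\frac{\lambda_i^{1/2}}{\lambda_{i+m}^{3/2}},
\end{equation}
where empty sums are zero. Thus $T_r$ is the trace of the pseudoinverse $L^\dagger$ without its $r$ largest terms.

For a nonempty set $S\subseteq\mathcal V$ with complement $U$, put $\mathcal R(S)=\tr L_{UU}^{-1}$, where $L_{UU}$ is the principal submatrix on $U$ and $\mathcal R(\mathcal V)=0$. The diagonal entry of $L_{UU}^{-1}$ at $x$ is the effective resistance between $x$ and $S$.

We write $\one$ for the all-ones vector, $e_x$ for a coordinate vector, $\jj$ for the imaginary unit and $\log$ for the natural logarithm.

\subsection{DAPI controlled power network}
We use the following assumptions. The first two are taken from~\cite{Flamme}.

\begin{assumption}[Uniform lines]
Every line has the same conductance-to-susceptance ratio $\alpha>0$.
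\end{assumption}
\begin{assumption}[Uniform units]
All units have the same positive parameters $\tau,k,q$. Before any upgrade, the communication Laplacian is $L_C=\gamma L$ with $\gamma>0$.
\end{assumption}
\begin{assumption}[Line strength]\label{as:b}
For a given $b>0$, the lines with $b_{ij}\ge b$ connect all nodes.
\end{assumption}

The phases $\theta$, frequencies $\omega$ and integral states $\Omega$ start at zero and obey
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\theta&=\omega,\\
\tau\dot\omega&=-\omega-kL\theta+\Omega+P+v,\\
q\dot\Omega&=-\omega-\eta-L_C\Omega+v'.
\end{align}
\end{subequations}
The injection $P$ is white noise of unit intensity. The measurement noise is $\eta=\varepsilon\dot W$, where $\varepsilon>0$ and $W$ is a standard Brownian motion in $\mathbb R^n$ independent of $P$. The inputs $v,v'$ are supervisory corrections. Setting them to zero gives the system of~\cite{Flamme}.

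Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $\alpha,\tau,k,q,\gamma,\varepsilon,b$. We write $f\asymp g$ if $cg\le f\le Cg$.

\subsection{Upgrades}
We consider three classes of upgrades.

\subsubsection{Arbitrary supervisors}
An \emph{$m$-channel supervisor} keeps $L_C=\gamma L$ and reads
\[
Y=M\begin{bmatrix}\theta^\top&\omega^\top&\Omega^\top&W^\top\end{bmatrix}^\top
\]
without noise, for a fixed matrix $M\in\mathbb R^{m\times4n}$. It chooses $v,v'$ at all nodes by a causal law, which may be nonlinear, time-varying or randomized. The corrections may be derivatives of continuous signals.

A superscript $0$ marks the signals that the same noises produce when $v=v'=0$. By linearity, $Y-Y^0$ and $\theta-\theta^0$ depend only on past corrections. We require the loop to be well posed: $\theta(t)-\theta^0(t)$ must be a measurable function of $Y^0$ on $[0,t]$ and of a random seed independent of the noises.

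\subsubsection{PMU supervisors}
A PMU at node $i$ supplies the channel $\theta_i$. A \emph{PMU supervisor} is a linear time-invariant supervisor that reads only such channels and preserves the purpose of DAPI. That is, it adds only stable closed-loop poles, it leaves the average frequency $\one^\top\omega/n$ unchanged, and its corrections tend to zero when $P$ is constant and $\eta=0$. Frequency restoration and power sharing are then retained.

\subsubsection{Extra links}
Here $v=v'=0$, and undirected links with arbitrary positive weights are added to $L_C=\gamma L$. A link $(i,j)$ can be emulated by a supervisor with the single channel $\Omega_i-\Omega_j$.

\begin{rem}
The first class covers other uses of a PMU. Replacing the noisy sensor at node $i$ amounts to $v_i'=\eta_i$ and takes the channel $W_i$. A device that also reports the incident line flows and all data of the local DAPI controller supplies at most $3+2\deg(i)$ channels. On bounded-degree networks, this changes $m$ by a constant factor.
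\end{rem}

\subsection{Performance metric}
As in~\cite{Price,Flamme}, performance is measured by the expected resistive losses
\[
J=\limsup_{t\to\infty}\frac1t\int_0^t\E|y(t')|^2\,dt',\qquad y=(\alpha L)^{1/2}\theta .
\]
For a stable linear time-invariant loop, this is a squared $\mathcal H_2$ norm. Let $\Jany(m)$, $\Jpmu(m)$ and $\Jlink(m)$ be the infima of $J$ over the three classes, with at most $m$ channels, PMUs or links. The infima include the choice of locations. Then
\begin{equation}\label{eq:order}
\Jany(m)\le\min\{\Jpmu(m),\Jlink(m)\}.
\end{equation}

When $L_C=\gamma L$, the components of \eqref{eq:sys} along a unit eigenvector of $L$ with eigenvalue $\lambda$ satisfy
\begin{align}
p_\lambda(s)\theta_\lambda&=(qs+\gamma\lambda)(P_\lambda+v_\lambda)-\eta_\lambda+v'_\lambda,\label{eq:mode}\\
p_\lambda(s)&=(\tau s^2+s+k\lambda)(qs+\gamma\lambda)+s.\notag
\end{align}
The cubic $p_\lambda$ is Hurwitz for $\lambda>0$, and $p_0(s)=s(\tau qs^2+qs+1)$. The uncorrected modes are independent. For $\lambda>0$, their stationary variances are given by the summands in~\cite[Theorem~3.1]{Flamme}:
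\begin{equation}\label{eq:var}
\alpha\lambda\Var\theta^0_\lambda
=\frac{\alpha}{2k}\frac{\varphi}{1+\varphi}+\frac{\sigma}{\lambda}\frac1{1+\varphi}
\le\frac\alpha{2k}+\frac\sigma\lambda,
\end{equation}
where
\[
\sigma=\frac{\alpha\varepsilon^2}{2k\gamma},\qquad
\varphi=\gamma\lambda+\frac{kq^2\lambda}{q+\tau\gamma\lambda}.
\]
Since $\varphi\le(\gamma+kq)\lambda$, the losses without any upgrade are $\sigma T_0+O(n)$.

\section{The Impact of PMUs on Performance}\label{sec:impact}
We begin with the limit that no supervisor can pass, and then show what PMUs and links can attain.

\begin{theorem}[Lower bound for all supervisors]\label{thm:lower}
For $1\le m<n$,
\[
\Jany(m)\ge\sigma\sum_{i=2}^{n-m}\frac{\lambda_i^{1/2}}{\lambda_{i+m}^{3/2}}-Cn .
\]
\end{theorem}

\begin{proof}
(Part 1: Noise that the supervisor cannot see.)
Let $G(s)$ and $H(s)$ be the transfer matrices from $\dot W$ to $y^0$ and to $Y^0$, with impulse responses $g$ and $h$. Both are real rational and strictly proper, and $G$ is stable. Let $\Pi(\nu)$ be the orthogonal projection onto $\ker H(\jj\nu)$, which is defined for all but finitely many $\nu$.

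Choose a real polynomial matrix $\Xi(s)$ whose columns form a basis of $\ker H$ over the rational functions. The columns of $\Xi(\jj\nu)$ span $\ker H(\jj\nu)$ for all but finitely many $\nu$. Let $\mathcal N$ consist of the functions $w=\Xi(d/dt)u$ with $u$ real, smooth and compactly supported. Each $w\in\mathcal N$ is compactly supported and satisfies $h*w=0$.

The closure of $\mathcal N$ in $L^2(\mathbb R;\mathbb R^n)$ is the space of all $w$ whose Fourier transform satisfies $\hat w=\Pi\hat w$. Indeed, if such a $w$ is orthogonal to $\mathcal N$, then $\Xi(\jj\nu)^*\hat w(\nu)=0$ almost everywhere, which forces $w=0$.

Fix a nonzero $w\in\mathcal N$. For $t$ so large that $w(\cdot-t)$ is supported in $(0,\infty)$, define
\[
Z=\int_0^\infty w(t'-t)^\top dW(t').
\]
For every $t''\ge0$ we have $\E[Y^0(t'')Z]=(h*w)(t''-t)=0$. As $Z$ and $Y^0$ are jointly Gaussian, $Z$ is independent of $Y^0$ and the seed, and hence of $y(t)-y^0(t)$. If a coordinate $y_x(t)$ has finite second moment, it follows that
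\[
\E[y_x(t)Z]=\E[y_x^0(t)Z]=(g_x*w)(0),
\]
where $g_x$ is row $x$ of $g$. By Cauchy--Schwarz,
\[
\E y_x(t)^2\ge (g_x*w)(0)^2/\|w\|_{L^2}^2,
\]
which also holds if the left side is infinite. Take the lower limit in $t$, then the supremum over $w$, and sum over $x$. Parseval's identity gives
\begin{equation}\label{eq:proj}
J\ge\frac1{2\pi}\int_{\mathbb R}\tr\big(\Pi(\nu)G(\jj\nu)^*G(\jj\nu)\big)\,d\nu .
\end{equation}

(Part 2: Reduction to the slow poles.)
By \eqref{eq:mode}, the eigenvalues of $G^*G$ are zero and
\[
f_i(\nu)=\alpha\varepsilon^2\lambda_i/|p_{\lambda_i}(\jj\nu)|^2,\qquad 2\le i\le n .
\]
Let $\Phi(f)$ be the smallest sum of $n-1-m$ of these $n-1$ numbers. Since $I-\Pi$ has rank at most $m$, Ky Fan's principle shows that the integrand in \eqref{eq:proj} is at least $\Phi(f)$. Define
\[
\tilde f_i(\nu)=\frac{\alpha\varepsilon^2}{\nu^2/\lambda_i+k^2\gamma^2\lambda_i^3},
\qquad\text{so that}\quad\int\tilde f_i=\frac{2\pi\sigma}{\lambda_i}.
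\]
Then $\Phi(f)\ge\Phi(\tilde f)-\sum_i(\tilde f_i-f_i)_+$. We claim that $\int(\tilde f_i-f_i)_+\le C$.

This is clear for $\lambda_i>1$. For $\lambda=\lambda_i\le1$, the coefficients of $p_\lambda$ are $a_0=k\gamma\lambda^2$, $a_1=1+(\gamma+kq)\lambda$, $a_2=q+\tau\gamma\lambda$ and $a_3=\tau q$. Since $a_1\ge1$,
\begin{align*}
|p_\lambda(\jj\nu)|^2&=(a_0-a_2\nu^2)^2+\nu^2(a_1-a_3\nu^2)^2\\
&\le(\nu^2+a_0^2)\,Q,
\end{align*}
where $Q=a_1^2+a_2^2\nu^2+a_3^2\nu^4\ge1$. Thus $f_i\ge\tilde f_i/Q$, and
\[
\tilde f_i-f_i\le\tilde f_i\min\{1,Q-1\}\le C\tilde f_i\big(\lambda+\min\{1,\nu^2\}\big).
\]
The claim follows from $\int\lambda\tilde f_i=2\pi\sigma$ and $\tilde f_i\le\alpha\varepsilon^2/\nu^2$.

(Part 3: Deleting $m$ modes at each frequency.)
Fix $\nu$, and let $i_2<\dots<i_{n-m}$ be the indices retained in $\Phi(\tilde f)$. Only $m$ indices are missing, so $r\le i_r\le r+m$. Therefore
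\[
\Phi(\tilde f)\ge\sum_{r=2}^{n-m}\frac{\alpha\varepsilon^2}{\nu^2/\lambda_r+k^2\gamma^2\lambda_{r+m}^3}.
\]
The right side integrates to $2\pi\sigma B_m$.
\end{proof}

The sum $B_m$ controls a tail $T_r$ with $r$ only slightly larger than $m$. Define
\begin{equation}\label{eq:rho}
\rho=1+\big\lceil\log_3\log(3n/m)\big\rceil .
\end{equation}

\begin{corollary}\label{cor:tail}
For $1\le m<n$,
\[
T_{\rho m}\le C\big(\Jany(m)+n\big).
\]
\end{corollary}

\begin{proof}
Write $\lambda_{i+m}^{-1}=(\lambda_i^{1/2}\lambda_{i+m}^{-3/2})^{2/3}(\lambda_i^{-1})^{1/3}$ and sum over $r+2\le i\le n-m$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
T_{r+m}\le B_m^{2/3}\,T_r^{1/3}\qquad(r\ge0).
\end{equation}

To start this recursion, let $d=\lceil n/m\rceil$. Take a maximal set $S$ whose pairwise hop distances in the subgraph of Assumption~\ref{as:b} exceed $2d$. Either $|S|=1$, or the balls of radius $d$ around its nodes are disjoint and contain more than $d$ nodes each. In both cases $|S|\le m$. Every node is within $2d$ hops of $S$, so $\mathcal R(S)\le2dn/b$. By Cauchy interlacing, the $i$th smallest eigenvalue of $L_{UU}$ is at most $\lambda_{i+|S|}$. Hence $T_m\le\mathcal R(S)\le4n^2/(bm)$.

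Now apply \eqref{eq:holder} $\rho-1$ times, with $B_m$ increased to $B_m+n$. Since $3^{\rho-1}\ge\log(3n/m)$,
\[
\frac{T_{\rho m}}{B_m+n}\le\Big(\frac{T_m}{B_m+n}\Big)^{3^{1-\rho}}\le\Big(\frac{4n}{bm}\Big)^{3^{1-\rho}}\le C .
\]
Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\subsection{The role of placement}
Good locations are those with small $\mathcal R(S)$, which is also the objective in noise-free leader selection~\cite{Lin}. The next lemma is the volume sampling bound of Guruswami and Sinop~\cite{Guruswami}, adapted to a Laplacian. The random set in its proof is the root set of a random spanning forest; compare~\cite{Avena}.

\begin{lemma}\label{lem:place}
For $0\le r<m\le n$, there is a set $S$ of $m$ nodes with $\mathcal R(S)\le\frac{m+1}{m-r}T_r$.
\end{lemma}

\begin{proof}
The case $m=n$ is trivial. Otherwise, draw $S$ among the sets of size $m$ with probability proportional to $\det L_{UU}$. Let $E_j$ be the $j$th elementary symmetric polynomial in $1/\lambda_2,\dots,1/\lambda_n$. The principal minors of $L$ of order $n-1-j$ sum to $E_j\lambda_2\cdots\lambda_n$.

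By Cramer's rule, $\mathcal R(S)\det L_{UU}$ is the sum of the principal minors of $L_{UU}$ of order $n-m-1$. Each such minor of $L$ arises from $m+1$ sets $S$. Thus $\E\mathcal R(S)=(m+1)E_m/E_{m-1}$. Every monomial of $E_m$ contains at least $m-r$ of the terms of $T_r$, so $(m-r)E_m\le T_rE_{m-1}$.
\end{proof}

An estimator can be turned into a supervisor by the standard internal model construction~\cite{Garcia}.

\begin{lemma}\label{lem:imc}
Let $\hat\theta=F(s)\theta_S^0$, where $F$ is a stable, proper, real rational matrix with $\one^\top F=0$ and $F(0)\one=0$. Then
\[
\Jpmu(|S|)\le\lim_{t\to\infty}\alpha\,\E\,(\theta^0-\hat\theta)^\top L(\theta^0-\hat\theta).
\]
\end{lemma}

\begin{proof}
The map from the noises to $\theta_S^0$ is stable except for a simple pole at zero in the direction $\one$. Since $F(0)\one=0$, the map from the noises to $\hat\theta$ is in $\mathcal H_2$.

For $\delta>0$, set
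\[
v=0,\quad v'=-p_L(s)\chi(s)\hat\theta,\quad \chi(s)=\frac{s}{(s+\delta)(1+\delta s)^4},
\]
where $p_L$ is $p_\lambda$ with $L$ in place of $\lambda$. This is a stable, strictly proper filter applied to $\theta_S^0$, and $v'\perp\one$. The supervisor obtains $\theta_S^0=\theta_S-(p_L^{-1}v')_S$ from a stable model of $p_L^{-1}$ on $\one^\perp$. It therefore adds only stable poles and does not affect the average frequency. For constant $P$ and $\eta=0$, the signal $\theta^0$ converges, so $\chi(0)=0$ gives $v'\to0$.

By \eqref{eq:mode}, $\theta=\theta^0-\chi\hat\theta$. We have $|\chi(\jj\nu)|\le1$, and $\chi(\jj\nu)\to1$ as $\delta\to0$ for $\nu\ne0$. The bound follows by dominated convergence.
\end{proof}

\begin{proposition}\label{prop:pmu}
For every nonempty $S\subseteq\mathcal V$,
\[
\Jpmu(|S|)\le\sigma\mathcal R(S)+\frac{\alpha n}{2k}.
\]
\end{proposition}

\begin{proof}
Let $\mu=\gamma/\varepsilon^2$ and $\Psi=\psi(L)$, where
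\[
\psi(\lambda)=\frac{\lambda^2}{1+\mu\lambda}=\frac\lambda\mu-\frac1{\mu^2}+\frac1{\mu^2(1+\mu\lambda)} .
\]
By \eqref{eq:var}, $\Var\theta_\lambda^0\le\sigma/(\alpha\psi(\lambda))$. The stationary covariance of $\Psi\theta^0$ is therefore at most $(\sigma/\alpha)\Psi$. The Schur complement formula gives $[(I+\mu L)^{-1}]_{UU}\succeq(I+\mu L_{UU})^{-1}$, and hence $\Psi_{UU}\succeq\psi(L_{UU})\succ0$.

Estimate the phases by $\theta_S^0$ on $S$ and by $-\Psi_{UU}^{-1}\Psi_{US}\theta_S^0$ on $U$. This rule reproduces constants, since $\Psi\one=0$. After subtracting the mean of the estimate, we may apply Lemma~\ref{lem:imc}.

Up to a multiple of $\one$, the error vanishes on $S$ and equals $\Psi_{UU}^{-1}(\Psi\theta^0)_U$ on $U$. Its covariance there is at most $(\sigma/\alpha)\Psi_{UU}^{-1}$. The losses are thus at most
\[
\sigma\tr\big(L_{UU}\psi(L_{UU})^{-1}\big)=\sigma\mathcal R(S)+\sigma\mu|U|,
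\]
and $\sigma\mu=\alpha/(2k)$.
\end{proof}

\subsection{The role of the communication layer}
Once links are added, $L_C$ need not commute with $L$, and \eqref{eq:var} no longer applies. We use moment identities instead.

\begin{lemma}\label{lem:layer}
Let $v=v'=0$, and let $L_C$ be the Laplacian of any connected, undirected, weighted graph on $\mathcal V$. Then
\[
\frac{\sigma\gamma\tr L_C^\dagger}{1+2qk\lambda_n}-Cn\le J\le\sigma\gamma\tr L_C^\dagger+Cn .
\]
\end{lemma}

\begin{proof}
Project all signals onto $\one^\perp$. Without noise, the energy $\frac12(k\theta^\top L\theta+\tau|\omega|^2+q|\Omega|^2)$ has derivative $-|\omega|^2-\Omega^\top L_C\Omega$. LaSalle's principle shows that the projected system is stable, so we may work in stationarity.

Apply It\^o's formula to the energy, to $\frac12(\theta+q\Omega)^\top L_C^\dagger(\theta+q\Omega)$ and to $\tau\theta^\top\omega+\frac12|\theta|^2$. This gives
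\begin{align}
\E|\omega|^2+\E\,\Omega^\top L_C\Omega&=\tfrac{n-1}2\big(\tfrac1\tau+\tfrac{\varepsilon^2}q\big),\label{eq:energy}\\
\E\,\theta^\top\Omega+q\E|\Omega|^2&=\tfrac{\varepsilon^2}2\tr L_C^\dagger,\notag\\
\tau\E|\omega|^2+\E\,\theta^\top\Omega&=kJ/\alpha.\notag
\end{align}
Consequently,
\begin{equation}\label{eq:virial}
kJ/\alpha=\tfrac{\varepsilon^2}2\tr L_C^\dagger+\tau\E|\omega|^2-q\E|\Omega|^2 .
\end{equation}
The upper bound follows from \eqref{eq:energy} and \eqref{eq:virial}.

For the lower bound, let $\Gamma=(I+L_C)^{-1}$. It\^o's formula for $\tau\Omega^\top\Gamma\omega$ gives
\[
\E\,\Omega^\top\Gamma\Omega=\E\,\Omega^\top\Gamma(\omega+kL\theta)+\tfrac\tau q\E\,\omega^\top\Gamma(\omega+L_C\Omega).
\]
The matrices $\Gamma$ and $\Gamma L_C$ have norm at most one, and $I\preceq\Gamma+L_C$. With $\|\cdot\|$ denoting the root mean square, \eqref{eq:energy} therefore yields
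\[
\|\Omega\|^2\le\|\Omega\|\big(\|kL\theta\|+C\sqrt n\big)+Cn .
\]
Hence $\|\Omega\|^2\le2\|kL\theta\|^2+Cn\le2k^2\lambda_nJ/\alpha+Cn$. Substitute this into \eqref{eq:virial}.
\end{proof}

\begin{proposition}\label{prop:link}
Joining the nodes of a nonempty set $S$ by a star of $|S|-1$ extra links of weight $\gamma$ gives $J\le\sigma\mathcal R(S)+Cn$.
\end{proposition}

\begin{proof}
Let $\pi$ be the uniform probability vector on $S$. Since $L_C^\dagger\one=0$,
\[
\tr L_C^\dagger\le\sum_{x\in\mathcal V}(e_x-\pi)^\top L_C^\dagger(e_x-\pi).
\]
By Thomson's principle, each term is at most the energy of any flow from $e_x$ to $\pi$. First send a unit current from $x$ to the grounded set $S$ through the original links. Its energy is $[L_{UU}^{-1}]_{xx}/\gamma$, or zero if $x\in S$, and it arrives as a probability vector $\pi_x$ on $S$. Then send $\pi_x$ to $\pi$ through the star. The positive Laplacian eigenvalues of the star are at least $\gamma$, so this takes energy at most $|\pi_x-\pi|^2/\gamma\le1/\gamma$. Thus $\gamma\tr L_C^\dagger\le\mathcal R(S)+n$, and Lemma~\ref{lem:layer} applies.
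\end{proof}

\begin{rem}
Only the spectral gap of the star was used. A bounded-degree expander on $S$ gives a bound of the same form with $O(|S|)$ links and no hub.
\end{rem}

Lemma~\ref{lem:place} and Propositions~\ref{prop:pmu} and~\ref{prop:link} show that, for $0\le r<m\le n$,
\begin{multline}\label{eq:upper}
\max\{\Jpmu(m),\Jlink(m-1)\}\\
\le\sigma\frac{m+1}{m-r}\,T_r+Cn .
\end{multline}

\section{Limitations to the Scalability of PMU-Assisted Control}\label{sec:scal}
We now let the network grow with all gains fixed. Following~\cite{Flamme}, we regard a design as scalable if $J/n$ stays bounded.

\subsection{Scaling of the losses with the number of PMUs}

\begin{proposition}[Paths, grids and planar networks]\label{prop:scaling}
Let $1\le m<n$, and let $J^\star$ be any of $\Jany(m)$, $\Jpmu(m)$ and $\Jlink(m)$.

(i) On a path with all susceptances equal to $b$,
\[
1+J^\star/n\asymp n/m .
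\]

(ii) On a square grid with all susceptances equal to $b$, and for $\log(n/m)\ge2$,
\[
\frac{J^\star}n=\frac{\alpha\varepsilon^2}{8\pi k\gamma b}\log\frac nm+O\Big(\log\log\frac nm\Big).
\]

(iii) On a planar network with degrees at most $\Delta$ and susceptances in $[b,\bar b]$,
\[
J^\star/n\ge c\log(n/m)-C,
\]
where $c$ and $C$ may also depend on $\Delta$ and $\bar b$.
\end{proposition}

\begin{proof}
By \eqref{eq:order}, Theorem~\ref{thm:lower}, Corollary~\ref{cor:tail} and \eqref{eq:upper} apply to all three choices of $J^\star$.

(i) Here $\lambda_i=4b\sin^2\frac{\pi(i-1)}{2n}\asymp(i/n)^2$ for $i\ge2$. If $m\le n/3$, the terms with $m<i\le2m$ give $B_m\ge cn^2/m$. If $m>n/3$, the lower bound is trivial. For the upper bound, use \eqref{eq:upper} with $r=\lfloor m/2\rfloor$ and $T_r\le Cn^2/(r+1)$.

(ii) The eigenvalues are $4b\sum_{l=1}^2\sin^2\frac{\pi z_l}{2\sqrt n}$ for $z\in\{0,\dots,\sqrt n-1\}^2$. For $z\ne0$, the reciprocal is $n/(\pi^2b|z|^2)+O(1)$. Counting lattice points in a quarter disk shows that the $i$th smallest value of $|z|^2$ is $4i/\pi+O(\sqrt i)$ for $i\le n/2$, and is of order $n$ for larger $i$. Thus $1/\lambda_i=n/(4\pi bi)+O(ni^{-3/2}+1)$, and
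\begin{equation}\label{eq:grid}
T_r=\frac n{4\pi b}\log\frac n{r+1}+O(n)\qquad(0\le r<n).
\end{equation}

Put $\Lambda=\log(n/m)$. By \eqref{eq:holder} and the arithmetic--geometric mean inequality,
\[
B_m\ge\tfrac32T_{2m}-\tfrac12T_m\ge\frac{n\Lambda}{4\pi b}-Cn,
\]
which gives the lower bound.

If $m\ge\Lambda$, use \eqref{eq:upper} with $r=\lfloor m/\Lambda\rfloor$. Then $\frac{m+1}{m-r}\le1+4/\Lambda$ and $\log\frac n{r+1}\le\Lambda+\log\Lambda$. If $m<\Lambda$, make no upgrade and note that $\log n\le\Lambda+\log\Lambda$. In both cases, \eqref{eq:grid} gives the upper bound.

(iii) By~\cite[Theorem~1.2]{Kelner}, the $i$th Laplacian eigenvalue of an unweighted planar graph with degrees at most $\Delta$ is at most an absolute constant times $\Delta i/n$. Hence $\lambda_i\le Ci/n$, and
\[
T_{\rho m}\ge cn\log\frac{n}{\rho m+2}\ge cn\Big(\log\frac nm-\log(\rho+2)\Big).
\]
Since $\log(\rho+2)\le\frac12\log(n/m)+C$, Corollary~\ref{cor:tail} gives the claim.
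\end{proof}

Without an upgrade, the per-node losses on the grid are $\frac{\sigma}{4\pi b}\log n+O(1)$. By (ii), halving them takes $m=n^{1/2+o(1)}$. For general networks, the spectrum decides whether a vanishing fraction of PMUs suffices.

\begin{corollary}
Consider a sequence of networks with $n\to\infty$ and fixed parameters, including $b$. For each of the three classes of upgrades, losses $O(n)$ are attainable with some $m=o(n)$ if and only if $T_r=O(n)$ for some $r=o(n)$.
\end{corollary}

\begin{proof}
If $m=o(n)$, then $\rho m=o(n)$, so necessity follows from Corollary~\ref{cor:tail} and \eqref{eq:order}. For sufficiency, take $m=2r+1$ in \eqref{eq:upper}.
\end{proof}

\subsection{The exchange rate between PMUs and links}
On paths and grids, a PMU is asymptotically no better than a link. The next theorem gives its largest possible advantage.

\begin{theorem}[Exchange rate]\label{thm:exchange}
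(i) For $1\le m<n$ and $0<\delta\le1$, with $\rho$ as in \eqref{eq:rho},
\[
\Jlink\big(\lceil(1+\delta)\rho m\rceil\big)\le\frac C\delta\big(\Jany(m)+n\big).
\]

(ii) There are an absolute constant $\Delta$ and integers $n_K$ with $\log_3\log n_K=(1+o(1))K$ such that the following holds for all sufficiently large $K$ and all $m\ge1$. Some network with $n=mn_K$ nodes, unit susceptances and degrees at most $\Delta$ satisfies
\[
\Jpmu(m)\le Cn,\qquad\Jlink\big((K-1)m\big)\ge cKn .
\]
\end{theorem}

As $n/m\to\infty$, both $\rho$ and $K-1$ are asymptotic to $\log_3\log(n/m)$. The factor $1+\delta$ in (i) therefore cannot be replaced by any constant below one.

The networks in (ii) are built from chains of clusters whose time scales are so far apart that one PMU can monitor them all. For a large integer $K$, put
\[
R=K^{2\cdot3^{K+1}-5},\quad N_0=KR,\quad N_j=R^2K^{2\cdot3^j}
\]
for $1\le j\le K+1$. These numbers satisfy
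\begin{equation}\label{eq:sizes}
\begin{gathered}
N_{j+1}\ge K^5N_j,\quad N_j^3\le R^4N_{j+1}\quad(0\le j\le K),\\
N_{K+1}=K^5R^3,\qquad RN_1=KN_{K+1}.
\end{gathered}
\end{equation}

There are absolute constants $d_0$ and $\kappa>0$ such that, for every $N\ge2$, some graph on $N$ nodes has degrees at most $d_0$ and second Laplacian eigenvalue at least $\kappa$; see, e.g.,~\cite{Alon}. Take such expanders on disjoint \emph{clusters} $V_1,\dots,V_{K+1}$ with $|V_j|=N_j$. Choose $o_j\in V_j$, and join $o_j$ to $o_{j+1}$ by a new path of $R$ edges for $1\le j\le K$.

Let $n_K$ be the number of nodes of this \emph{chain}, and let $L_0$ be its Laplacian. The paths have fewer than $N_0$ interior nodes in total, so $N_{K+1}\le n_K\le2N_{K+1}$. Let $D$ be the diagonal matrix with ones on $V_{K+1}$ and zeros elsewhere. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:chain}
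Let $K$ be sufficiently large, and let $A=L_0+\xi D$ with $\xi=0$ or $\xi\ge\kappa$. Let $\beta_K\le\dots\le\beta_1\le\beta_0$ be the $K+1$ smallest positive eigenvalues of $A$, with orthonormal eigenvectors $\phi_j$. Then, uniformly in $\xi$:

(a) $\beta_j\ge c/(KRN_j)$ for $0\le j\le K$, and $\beta_j\le4/(RN_j)$ for $1\le j\le K$;

(b) the reciprocals of the positive eigenvalues other than $\beta_1,\dots,\beta_K$ sum to at most $Cn_K$;

(c) $1/(2N_j)\le\phi_j(o_1)^2\le2/N_j$ for $1\le j\le K$.
\end{lemma}

\begin{proof}
(Theorem~\ref{thm:exchange}(i).)
Let $r=\rho m$ and $\ell=\lceil(1+\delta)r\rceil$. If $\ell\ge n$, use Proposition~\ref{prop:link} with $S=\mathcal V$. Otherwise, use \eqref{eq:upper} with $\ell+1$ in place of $m$. Since
\[
\frac{\ell+2}{\ell+1-r}\le1+\frac{r+1}{\delta r+1}\le1+\frac1\delta,
\]
Corollary~\ref{cor:tail} gives the claim.

(Theorem~\ref{thm:exchange}(ii), Part 1: The network.)
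Take $m$ copies of the chain. For each node of $V_{K+1}$, join its $m$ copies by the same expander, whose Laplacian we call $L_X$ (with $L_X=0$ if $m=1$). The degrees are at most $\Delta=2d_0+2$, and
\[
L=I_m\otimes L_0+L_X\otimes D .
\]
Also $\log n_K\asymp3^K\log K$, so $\log_3\log n_K=(1+o(1))K$. An orthogonal diagonalization of $L_X$ splits $L$ into $m$ blocks of the form in Lemma~\ref{lem:chain}.

(Part 2: Links.)
By Lemma~\ref{lem:chain}(a) and \eqref{eq:sizes}, $L$ has at least $mK$ positive eigenvalues that are at most $4/(RN_1)\le8/(Kn_K)$. Adding $(K-1)m$ links changes $\gamma L$ by a matrix of at most that rank. By Weyl's inequalities, $L_C$ still has $m$ positive eigenvalues that are at most $8\gamma/(Kn_K)$. Thus $\gamma\tr L_C^\dagger\ge Kn/8$. Since $\lambda_n\le2\Delta$, Lemma~\ref{lem:layer} gives $J\ge cKn$ for large $K$, whatever the link weights.

(Part 3: The PMU signal.)
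Place a PMU at each copy of $o_1$. The diagonalization splits the uncorrected dynamics into $m$ independent systems. In each of them, the phase at $o_1$ is a linear combination of the PMU readings. We treat one block at a time.

Put $X_j=\phi_j^\top\theta^0$ and $\zeta_j=\phi_j(o_1)$ for $1\le j\le K$. The phase at $o_1$ is a sum of independent terms,
\[
Y^0=\sum_{j=1}^{K+1}\zeta_jX_j+Y_{\mathrm f}.
\]
The term $K+1$ is the zero mode. It is present only if $\xi=0$, and then $\zeta_{K+1}^2=1/n_K\le1/N_{K+1}$. The signal $Y_{\mathrm f}$ collects the remaining modes. Their eigenvalues lie in $[\beta_0,2\Delta]$, and their squared coefficients sum to at most one. By \eqref{eq:var} and Lemma~\ref{lem:chain}(a),
\begin{equation}\label{eq:fast}
\Var Y_{\mathrm f}\le C\beta_0^{-2}\le C(KR)^4 .
\end{equation}

For $0\le\lambda\le2\Delta$, the squared gain from the unit-intensity noises to $\theta_\lambda^0$ satisfies
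\begin{equation}\label{eq:psd}
\frac{\varepsilon^2+q^2\nu^2+\gamma^2\lambda^2}{|p_\lambda(\jj\nu)|^2}\le\frac C{\nu^2+\lambda^4}.
\end{equation}
Indeed, as $\lambda\to0$, the polynomial $p_\lambda$ has one real root $-k\gamma\lambda^2(1+o(1))$, and its other roots approach those of $\tau qs^2+qs+1$. For $\lambda$ bounded away from zero, all roots stay in a compact subset of the open left half-plane. Hence $|p_\lambda(\jj\nu)|^2\ge c(\nu^2+\lambda^4)(1+\nu^2)^2$.

Define the cutoff frequencies $\nu_j=N_j^{-3}$ for $0\le j\le K$. Integrating \eqref{eq:psd} and using Lemma~\ref{lem:chain} and \eqref{eq:sizes}, we obtain, for $a>0$, the stationary bounds
\begin{align}
\Var\Big(\frac a{s+a}\zeta_iX_i\Big)&\le\frac{Ca}{N_i\beta_i^4}\le C(KR)^4\frac a{\nu_i},\label{eq:low}\\
\Var\Big(\frac s{s+a}\zeta_iX_i\Big)&\le\frac C{N_ia}\le CR^4\frac{\nu_{i-1}}a .\label{eq:high}
\end{align}
The first holds for $1\le i\le K$, and the second for $1\le i\le K+1$.

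(Part 4: The estimator.)
Let
\[
\hat\theta=\sum_{j=1}^K\frac{\phi_j}{\zeta_j}F_jY^0,\qquad
F_j(s)=\frac s{s+\nu_j}\cdot\frac{\nu_{j-1}}{s+\nu_{j-1}} .
\]
The error in mode $j$, multiplied by $\zeta_j$, is
\[
(1-F_j)\zeta_jX_j-\sum_{i\ne j}F_j\zeta_iX_i-F_jY_{\mathrm f}.
\]
On the imaginary axis, both factors of $F_j$ have modulus at most one, and
\[
|1-F_j|\le\Big|\frac{\nu_j}{s+\nu_j}\Big|+\Big|\frac s{s+\nu_{j-1}}\Big| .
\]
By \eqref{eq:low} and \eqref{eq:high}, the first term has variance at most $C(KR)^4$. For $i<j$, use \eqref{eq:low} with $a=\nu_{j-1}$ and $\sum_{i<j}\nu_{j-1}/\nu_i\le2$. For $i>j$, use \eqref{eq:high} with $a=\nu_j$ and $\sum_{i>j}\nu_{i-1}/\nu_j\le2$. For the last term, use \eqref{eq:fast}. The total variance is at most $C(KR)^4$.

Since $\beta_j/\zeta_j^2\le8/R$, the errors in the $K$ estimated modes cause losses of at most $CK^5R^3\le Cn_K$. The other modes cause at most $Cn_K$, by \eqref{eq:var} and Lemma~\ref{lem:chain}(b). The estimator formed from all $m$ blocks is stable, vanishes at $s=0$, and takes values in $\one^\perp$. Lemma~\ref{lem:imc} now gives $\Jpmu(m)\le Cmn_K=Cn$.
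\end{proof}

\begin{rem}
The networks in (ii) are extremely large, and their purpose is to establish sharpness. For $n\le10^9$ we have $\rho\le4$. At such sizes, (i) with $\delta=1/4$ says that five links per channel match any supervisor, up to the constants in the theorem.
\end{rem}

\section{Conclusions}\label{sec:concl}
We have determined how far a limited number of PMUs can reduce the noise-induced losses identified in~\cite{Flamme}. With fixed DAPI gains, a vanishing fraction of PMUs restores scalability exactly when the excess losses come from a vanishing fraction of the Laplacian modes. This never happens on planar networks with bounded degrees and comparable susceptances. When it does happen, extra communication links also suffice, at a worst-case rate asymptotic to $\log_3\log(n/m)$ links per PMU.

These conclusions concern linearized dynamics and identical units. The lower bound does not restrict designs that retune or replace the controller at every node, since these use on the order of $n$ channels. Our PMU supervisors use an exact network model and are not charged for control effort. We have not determined whether local, model-free PMU feedback can reach the same losses while retaining power sharing and the response of the average frequency.

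\appendix

\subsection{Proof of Lemma~\ref{lem:chain}}
Write $\mathcal E(f)=f^\top Af$, and let $\bar f_i$ be the mean of $f$ on $V_i$. Put $z=\dim\ker A$, so that $z=1$ if $\xi=0$ and $z=0$ otherwise. The spectral gaps of the clusters give
\begin{equation}\label{eq:poin}
\sum_{i=1}^{K+1}\sum_{x\in V_i}(f(x)-\bar f_i)^2\le\mathcal E(f)/\kappa .
\end{equation}
If $z=0$, then also
\begin{equation}\label{eq:ground}
\sum_{x\in V_{K+1}}f(x)^2\le\mathcal E(f)/\kappa .
\end{equation}
Combining \eqref{eq:poin} with Cauchy--Schwarz along the $KR$ path edges gives, for all nodes $x,x'$,
\begin{equation}\label{eq:osc}
|f(x)-f(x')|^2\le CKR\,\mathcal E(f).
\end{equation}
Let $u_i$ equal one on $V_i$, vanish on the other clusters, and be linear along the paths.

\emph{(a)} The number $\beta_j$ is the $(K-j+z+1)$th smallest eigenvalue of $A$. Suppose that $f$ satisfies the $K-j+z$ constraints $\bar f_i=0$ for $j<i\le K+z$. By \eqref{eq:poin} and \eqref{eq:ground}, the sum of $f^2$ over $V_{j+1},\dots,V_{K+1}$ is at most $2\mathcal E(f)/\kappa$. Then \eqref{eq:osc} gives $f(x)^2\le CKR\,\mathcal E(f)$ at every node. At most $2N_j$ nodes lie outside these clusters, so $|f|^2\le CKRN_j\,\mathcal E(f)$. The lower bound follows from the Courant--Fischer theorem.

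For $j\ge1$, take $f=\sum_{i=j}^{K+z}t_iu_i$. The term $\xi D$ does not contribute to $\mathcal E(f)$, so $\mathcal E(f)\le4|t|^2/R$, while $|f|^2\ge N_j|t|^2$. These functions form a space of dimension $K-j+z+1$, which proves the upper bound.

\emph{(b)} Suppose that $f$ has mean zero on every cluster and vanishes at the interior path nodes. Then $\mathcal E(f)\ge\kappa|f|^2$ by \eqref{eq:poin}. These are $KR+1$ constraints, so at most $KR+1$ eigenvalues are below $\kappa$. By (a) and \eqref{eq:sizes}, the sum in question is at most
\[
\frac{n_K}\kappa+\frac{KR+1}{\beta_0}\le\frac{n_K}\kappa+C(KR)^3\le Cn_K .
\]

\emph{(c)} Let $\phi=\phi_j$, so that $\mathcal E(\phi)=\beta_j$. All $o(\cdot)$ terms below refer to $K\to\infty$ and are uniform in $j$ and $\xi$.

We first show that $\phi$ is concentrated on $V_j$. Some node has $\phi(x)^2\le1/n_K$, so \eqref{eq:osc} and (a) give $\phi(x)^2\le CK/N_j$ everywhere. The path interiors and the clusters before $V_j$ contain at most $2N_{j-1}$ nodes. The sum of $\phi^2$ over them is therefore $O(K^{-4})$.

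For $j<i\le K+z$, we have $\mathcal E(u_i)\le2/R$, and hence
\[
|u_i^\top\phi|=\frac{|u_i^\top A\phi|}{\beta_j}\le\sqrt{\frac2{R\beta_j}}\le C\sqrt{KN_j}.
\]
Also $|u_i^\top\phi-N_i\bar\phi_i|\le\sqrt{2R}$, where $\bar\phi_i$ is the mean of $\phi$ on $V_i$. Thus $N_i\bar\phi_i^{\,2}\le CKN_j/N_i$, and these terms sum to $O(K^{-4})$. The deviations from the cluster means, and the cluster $V_{K+1}$ when $z=0$, contribute $O(\beta_j)$ to $|\phi|^2$ by \eqref{eq:poin} and \eqref{eq:ground}. Since $|\phi|=1$, we conclude that
\[
N_j\bar\phi_j^{\,2}=1-o(1).
\]
Moreover, \eqref{eq:poin} gives $|\phi(o_j)-\bar\phi_j|\le\sqrt{\beta_j/\kappa}=o(N_j^{-1/2})$.

It remains to compare $\phi(o_j)$ with $\phi(o_1)$ when $j\ge2$. Let $g$ equal the distance to $o_j$ along the paths from $o_1$ to $o_j$, be constant on each cluster, and vanish on $V_j$ and beyond. Then $Ag=e_{o_1}-e_{o_j}$ and $|g|\le KR\sqrt{2N_{j-1}}$. Therefore
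\[
|\phi(o_1)-\phi(o_j)|=\beta_j|g^\top\phi|\le\frac{4K\sqrt{2N_{j-1}}}{N_j}=o(N_j^{-1/2}).
\]
Hence $N_j\phi(o_1)^2=1+o(1)$, which proves (c). \hfill$\blacksquare$

\end{document}
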